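\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf 1}
\newcommand{\im}{\mathrm i}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Attainable risk improvements for ordered scale parameters in scale mixtures of exponential distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two exponential samples with unknown locations and ordered scales $\sigma_1\le\sigma_2$ share one random scale factor, whose law is known. The best affine equivariant estimator (BAEE) of $\sigma_i$ can be improved under the Stein and symmetric losses. We ask by how much, at fixed parameter values, as the sample sizes $p_1,p_2$ tend to infinity. In the multivariate Lomax model with shape $b>1$ and in the exponential inverse Gaussian model, estimators that dominate the BAEE can asymptotically reduce the risk by $G(\sigma_1,\sigma_2)/p_i$, almost everywhere and uniformly in the locations, if and only if
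\[
\int_0^\infty G(t\sigma_1,t\sigma_2)\,\frac{dt}{t}\le c\,\frac{2}{\ln(\sigma_2/\sigma_1)}\quad\text{almost everywhere},
\]
where $c$ is an explicit constant. If the reduction may depend on the locations, the necessary condition holds with the factor $(\sigma_2+\sigma_1)/(\sigma_2-\sigma_1)$ for $\sigma_1$ and $1+2/\ln(\sigma_2/\sigma_1)$ for $\sigma_2$. In both models at least $79\%$ of these bounds is attainable. In the Lomax model under Stein loss, the first factor is exact wherever it exceeds $2(b-1)$, and the second is exact when $b<3/2$. The necessary conditions apply to arbitrary dominating estimators and to every nondegenerate mixing law that satisfies a moment condition.
\end{abstract}

\section{Introduction}
Lindley and Singpurwalla \cite{LS} described components that share an environment by dividing their exponential scale by a common random factor $\tau$. A gamma factor gives the multivariate Lomax distribution, and an inverse Gaussian factor gives the exponential inverse Gaussian (E--IG) distribution. Mondal and Patra \cite{MP} took two such samples with ordered scales and proposed several estimators that improve on the BAEE. This paper studies which risk reductions are possible at all in their model when the samples are large.

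We first recall the earlier work. Arnold \cite{Ar} used the sample minimum to improve the usual estimator of an exponential scale. Brewster and Zidek \cite{BZ} and Kubokawa \cite{Ku} developed general methods of improvement. Petropoulos and Kourouklis \cite{PK} carried these methods over to mixtures, Petropoulos \cite{Pe} treated ordered Lomax scales, and Bajpai and Patra \cite{BP} treated ordered variances of normal mixtures. Maruyama and Strawderman \cite{MS} and Kourouklis \cite{Ko} showed that certain improvements survive mixing. These papers give sufficient conditions for dominance. The size of the possible improvement was studied by Rukhin \cite{Ru} for a normal variance. We know of no earlier description of the attainable improvements in a mixture model.

The model is as follows. Let $\tau>0$ have a known distribution $H$. Given $\tau$, we observe independent samples of sizes $p_1,p_2\ge3$ from $Exp(\mu_1,\sigma_1/\tau)$ and $Exp(\mu_2,\sigma_2/\tau)$, where $\mu_1,\mu_2\in\mathbb R$ and $0<\sigma_1\le\sigma_2$. Let $M_l$ be the minimum of sample $l$, and let $S_l$ be the sum of the excesses over $M_l$. Given $\tau$, these four statistics are independent, with
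\begin{equation}\label{model}
S_l\sim Gamma(p_l-1,\sigma_l/\tau),\qquad M_l\sim Exp\big(\mu_l,\sigma_l/(p_l\tau)\big).
\end{equation}
Fix $i\in\{1,2\}$. An estimator $\delta>0$ of $\sigma_i$ has loss $\ell(\ln(\delta/\sigma_i))$ and risk $R(\delta)$. The two losses, with the constants that go with them, are
\begin{align*}
\text{Symmetric loss: }&\ \ell(t)=e^t+e^{-t}-2, & a_H&=\sqrt{E\tau/E\tau^{-1}}, & d_n&=\sqrt{n(n-1)},\\
\text{Stein loss: }&\ \ell(t)=e^t-t-1, & a_H&=1/E\tau^{-1}, & d_n&=n.
\end{align*}
By \cite[Lemma 1]{MP}, the BAEE is $\delta_0=a_HS_i/d_{p_i-1}$. Put $\xi=\ln(a_H/\tau)$, so that $E\ell'(\xi)=0$. We use two conditions.
\begin{itemize}
\item[(C1)] $H$ is nondegenerate and $E(\tau^r+\tau^{-r})<\infty$ for some $r>1$.
\item[(C2)] $H$ has a positive density on $(0,\infty)$, $E\tau^3<\infty$, and $E[\ell'(\xi)e^{\im\omega\xi}]\ne0$ for all real $\omega\neq0$.
\end{itemize}
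Both hold in the Lomax model with $b>1$ and in the E--IG model. Define the positive constants
\[
A=E\ell''(\xi),\qquad c=E[\xi\,\ell'(\xi)].
\]
Since $\tau$ is drawn only once, the risk does not tend to zero. Gamma moments give
\begin{equation}\label{r0}
R(\delta_0)=R_\infty+\frac{A}{2p_i}+o(1/p_i),\qquad R_\infty=E\ell(\xi).
\end{equation}

Write $\Delta=R(\delta_0)-R(\delta)$, and call $\delta$ \emph{improved} if $\Delta\ge0$ on the whole parameter space. Limits are taken along any sequence of sample sizes with $\min(p_1,p_2)\to\infty$. A \emph{profile} is a measurable function $G\ge0$ of the parameter. It is \emph{attainable} if some sequence of improved estimators has $\liminf p_i\Delta\ge G$ Lebesgue almost everywhere (a.e.). A profile $G(\sigma_1,\sigma_2)$ is \emph{uniformly attainable} if this holds with $\inf_{\mu_1,\mu_2}\Delta$ in place of $\Delta$. With $\lambda=\ln(\sigma_2/\sigma_1)$, the total of $G$ along a ray is
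\[
\bar G(\lambda,\mu_1,\mu_2)=\int_0^\infty G(t\sigma_1,t\sigma_2,\mu_1,\mu_2)\,\frac{dt}t .
\]
Our contributions are the following.
\begin{itemize}
\item[(i)] Under (C1), we bound $\bar G$ for every attainable profile. No equivariance is assumed.
\item[(ii)] Under (C1) and (C2), $G$ is uniformly attainable if and only if $\bar G\le2c/\lambda$ a.e.
\item[(iii)] Under the same conditions, the sample minima make a strictly larger total attainable. For the Lomax model under Stein loss we find the exact total for $\sigma_1$ on an explicit cone, and for $\sigma_2$ when $b<3/2$.
\end{itemize}
In particular, the entire term $A/(2p_i)$ in \eqref{r0} can be removed on open sets that lie far from the boundary $\sigma_1=\sigma_2$. In regular parametric models, gains of this relative size are confined to null sets (Le Cam \cite{LC}).

Several tools in the proofs are borrowed. Slowly varying priors go back to Blyth \cite{Bl}. Their link with differential inequalities and second order risk is due to Brown \cite{Br}, Levit \cite{Le} and Bickel \cite{B81}. Bickel \cite{B83} studied how a little maximum risk can be traded for a gain at one point.

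Section \ref{s2} states the lower bound for the risk. Sections \ref{s3} and \ref{s4} construct estimators without and with the sample minima. Section \ref{s5} treats the two special distributions. The longer proofs are in the Appendix.

\section{A lower bound for the risk}\label{s2}
Dividing $\tau,\sigma_1,\sigma_2$ and $\delta$ by $a_H$ changes neither the data nor the loss, so we may take $a_H=1$ in the proofs. Put $j=3-i$, $\iota=(-1)^{i+1}$, $p=p_i$, $n=p-1$, $\theta=\ln\sigma_i$ and $a=\theta+\xi$. We use $(\theta,\lambda,\mu_1,\mu_2)$ as coordinates, so that $\bar G=\int G\,d\theta$. By \eqref{model},
\begin{equation}\label{rep}
\begin{gathered}
x:=\ln\delta_0=a+v,\qquad z:=\iota\{\ln(S_j/d_{p_j-1})-x\}=\lambda+\iota(v'-v),\\
M_i=\mu_i+e^aT/p,\qquad M_j=\mu_j+e^{a+\iota\lambda}T'/p_j .
\end{gathered}
\end{equation}
Here $\xi,v,v',T,T'$ are independent, $T$ and $T'$ are standard exponential, and $v=v_n$ has density proportional to $\exp(nv-d_ne^v)$. The variable $v'$ is distributed as $v_{p_j-1}$. Standard gamma calculations give, for fixed $r,K\ge0$,
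\begin{equation}\label{mom}
E\ell'(\xi+v)=0,\qquad nEv^2\to1,\qquad E|v|^re^{K|v|}=O(n^{-r/2}).
\end{equation}
The letter $C$ denotes constants that do not depend on the parameter or on the sample sizes. For $0<s\le1$ let
\[
B_1^s(\lambda)=s\coth(s\lambda/2),\qquad B_2^s(\lambda)=s+2/\lambda .
\]
Both exceed $2/\lambda$, and $B_1^1=(\sigma_2+\sigma_1)/(\sigma_2-\sigma_1)$.

\begin{theorem}\label{T1}
Assume (C1). For either loss and $i=1,2$:
\begin{enumerate}
\item[(i)] every attainable profile satisfies $\bar G\le cB_i^1(\lambda)$ a.e.;
\item[(ii)] every uniformly attainable profile satisfies $\bar G\le2c/\lambda$ a.e.
\end{enumerate}
\end{theorem}
\noindent\textbf{Proof.} See Appendix \ref{A1}.

\medskip
A profile that is constant along rays has a finite total only where it vanishes. This gives the next result, which covers the Brewster--Zidek type estimators.

\begin{corollary}
Under (C1), every sequence of improved estimators of the form $\varphi(S_2/S_1)S_i$ has $\liminf p_i\Delta=0$ a.e.
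\end{corollary}

\begin{remark}
Let $p_1\asymp p_2$. The truncated estimators in \cite[Section 4]{MP} that use a sample minimum also gain at most $o(1/p)$ at almost every fixed parameter. Those for $\sigma_1$ differ from $\delta_0$ only if $z\le C/p$, which has exponentially small probability when $\lambda>0$. Those for $\sigma_2$ differ from $\delta_0$ by a factor $1+O(1/p)$, and only if $0<pM_2/\delta_0\le C$. The probability of this event tends to zero when $\mu_2\ne0$.
\end{remark}

\section{Improved estimation without the sample minima}\label{s3}
In this section and the next we assume (C1) and (C2). Define
\[
q(s)=E[\ell'(\xi)\one\{\xi>s\}]=-E[\ell'(\xi)\one\{\xi\le s\}],\qquad Qf(\theta)=\int q(s)f(\theta+s)\,ds .
\]
The function $q$ is positive and continuous. It decays exponentially as $s\to\infty$ and is $O(e^{2s})$ as $s\to-\infty$. By Fubini's theorem,
\begin{equation}\label{fub}
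E[\ell'(\xi)m(\theta+\xi)]=Qm'(\theta)\quad\text{for every Lipschitz function }m .
\end{equation}
Hence $\int q=c$, and by (C2) the Fourier transform of $q$ has no real zero.

We use estimators of the form $\delta=\delta_0e^{-g/n}$, where $g$ is a bounded statistic. Through \eqref{rep}, $g$ is a function of $(a,v,v',T,T')$ and $(\lambda,\mu_1,\mu_2)$. Let $\partial_vg$ be its partial derivative in $v$, and let $m(a)$ be its mean for fixed $a$.

\begin{lemma}\label{Lid}
Suppose that $|g|\le C$, that $g$ is continuously differentiable in $v$ with $\partial_vg$ bounded, and that $m$ is Lipschitz. Then
\begin{equation}\label{id}
n\Delta=\frac n{d_n}Qm'(\theta)+\frac1nE[\ell''(\xi)Y],\qquad Y=\alpha_1\partial_vg-\tfrac12\alpha_2g^2,
\end{equation}
where $\alpha_1,\alpha_2$ are positive random variables with $|\ln\alpha_l|\le|v|+C/n$.
\end{lemma}
\noindent\textbf{Proof.} We have $|\ell'''|\le\ell''$, so Taylor's theorem gives
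\[
n\Delta=E[\ell'(\xi+v)g]-\frac1{2n}E[\ell''(\xi)\alpha_2g^2].
\]
Integration by parts gives the identity $E[(d_ne^v-n)f(v)]=Ef'(v)$ (see Hudson \cite{Hu}). Apply it, given the other variables, to $f=g$ and to $f=e^{-v}g$. We obtain
\[
E[\ell'(\xi+v)g]=\frac n{d_n}E[\ell'(\xi)g]+\frac1nE[\ell''(\xi)\alpha_1\partial_vg].
\]
Here $\alpha_1=1$ for Stein loss, and $\ell''(\xi)\alpha_1=ne^\xi/d_n+ne^{-\xi-v}/(n-1)$ for symmetric loss. Now use \eqref{fub}. \qed

\medskip
The first term in \eqref{id} is a covariance over $\tau$. The sign of such a covariance is used in \cite{Ko} to prove dominance. We use its size: it carries a weight $n$ times that of the second term. Its integral along a ray is essentially $c\{m(\infty)-m(-\infty)\}$, and the second term restricts these two end values. To pass from one end value to the other we use
\[
F(r)=\frac1{\ln(e+|r|)},\qquad W(r)=\frac{1}{(e+|r|)\ln^2(e+|r|)},\qquad V(r)=|r|W(r)=-rF'(r),
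\]
and we write $V_\mu(a)=V(\mu e^{-a})$. Then $\int_0^\infty W=1$ and
\begin{equation}\label{V}
V(re^{-s})\le\max\{e^{-s},(1+|s|)^2\}\,V(r).
\end{equation}
It follows that $\ln V_\mu$ is Lipschitz for $\mu\ne0$ and that, uniformly in $\mu$,
\begin{equation}\label{QV}
C^{-1}V_\mu\le QV_\mu\le CV_\mu,\qquad E[\ell''(\xi)V_\mu(\theta+\xi)]\le CV_\mu(\theta).
\end{equation}

A \emph{test profile} is a smooth profile with compact support in $\{\lambda>0\}$. We say that it is \emph{reached} if, for each $\eps>0$ and all large sample sizes, some improved estimator has $p\Delta\ge G-\eps$ everywhere.

It is enough to work with test profiles. Let $B$ be positive and continuous on an open interval of values of $\lambda$. Suppose that $G$ vanishes off this interval and that $\bar G\le cB$ a.e.\ on it. Multiply $G$ by a constant slightly below $1$, truncate it, restrict it to a compact set and mollify it. This shows that $G$ is an a.e.\ limit of test profiles $G_l$ supported over the interval, with $\bar G_l<cB$. If each $G_l$ is reached, a diagonal sequence shows that $G$ is attainable; for the first few sample sizes we use $\delta_0$. The same argument in the variables $(\theta,\lambda)$ applies to uniform attainability.

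The next lemma distributes the gain along a ray. The operator $Q$ and the derivative $\partial_1$ act on the first variable.

\begin{lemma}\label{Lshape}
Let $J$ be positive and continuous on $[0,\infty)$. Let $G$ be a test profile supported in $\{\mu_i<0\}$, with $\bar G<cJ(\lambda)$. For every $\eps_0>0$ there are $\eta_0>0$ and a smooth function $P(\theta,\lambda,\mu_1,\mu_2)$, with compact support in $\{\lambda>0,\mu_i<0\}$, such that
\[
\tilde G:=Q\big(J(\lambda)V_{\mu_i}+\partial_1P\big)\ge\max\{G-\eps_0,\ \eta_0J(\lambda)V_{\mu_i}\}.
\]
The same holds for functions of $(\theta,\lambda)$ alone, with $V_1$ in place of $V_{\mu_i}$.
\end{lemma}
\noindent\textbf{Proof.} See Appendix \ref{A2}.

\begin{theorem}\label{T2}
Assume (C1) and (C2). For either loss and $i=1,2$, a profile $G(\sigma_1,\sigma_2)$ is uniformly attainable if and only if $\bar G\le2c/\lambda$ a.e. The estimators can be taken to depend on $(S_1,S_2)$ only.
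\end{theorem}
\noindent\textbf{Proof.} Necessity is Theorem \ref{T1}(ii). For sufficiency, let $G(\theta,\lambda)$ be a test profile with $\bar G<2c/\lambda$. Choose $0<\kappa<1$ and $\varrho>0$ so that $\bar G<cJ_0(\lambda)$, where
\begin{equation}\label{J0}
J_0(z)=\frac{2\kappa}{z+\varrho}\quad\text{for } z\ge-\varrho/2 .
\end{equation}
Extend $J_0$ to a smooth nonincreasing function on $\mathbb R$ that is constant near $-\infty$. Take $P$ and $\tilde G$ from Lemma \ref{Lshape}. Put $F_1(x)=F(e^{-x})$, $F_2=F_1-1$ and
\[
g=g_0+P(x,z),\qquad g_0=J_0(z)F_i(x).
\]
We have $F_i'=V_1$. The functions $\ln J_0$, $\ln V_1$ and $\ln|F_i|$ are Lipschitz, and $P$ and its first two derivatives are bounded by $CJ_0V_1$. By \eqref{mom}, uniformly in $a$ and $\lambda\ge0$,
\[
m'(a)=J_0(\lambda)V_1(a)+\partial_1P(a,\lambda)+o\big(J_0(\lambda)V_1(a)\big).
\]
Since $\partial_vz=-\iota$, we have $\partial_vg_0\ge|J_0'(z)F_i(x)|$. Also $g_0^2\le J_0(z)^2|F_i(x)|$. Therefore, again uniformly,
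\[
E\big[\alpha_1\partial_vg_0-\tfrac12\alpha_2g_0^2\,\big|\,\xi\big]\ge\frac{|F_i(a)|}{(\lambda+\varrho)^2}\{2\kappa-2\kappa^2+o(1)\}\ge0 .
\]
Adding the terms that involve $P$ gives $E[Y|\xi]\ge-CJ_0(\lambda)V_1(a)$. By \eqref{id}, \eqref{QV} and Lemma \ref{Lshape},
\[
n\Delta\ge\tilde G-o\big(J_0(\lambda)V_1(\theta)\big)\ge(1-o(1))\tilde G
\]
uniformly on the parameter space. Hence $G$ is reached. \qed

\medskip
Taking $G$ to be $A/2$ times an indicator and using \eqref{r0}, we get the following.

\begin{corollary}\label{cor}
Assume (C1) and (C2), and let $\mathcal E$ be a measurable set of pairs $(\sigma_1,\sigma_2)$. There are improved estimators with $\sup_{\mu_1,\mu_2}R(\delta)\le R_\infty+o(1/p_i)$ at almost every point of $\mathcal E$ if and only if almost every ray meets $\mathcal E$ in a set of logarithmic length at most $4c/(A\lambda)$.
\end{corollary}

\section{Improved estimation with the sample minima}\label{s4}
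When $\sigma_i$ is very large, every fixed $\mu_i$ is close to zero on the scale of the data. Shrinkage of Arnold's type then gains a term of order $n^{-2}$. This allows a larger end value $m(\infty)$, and so a larger gain of order $n^{-1}$ at fixed parameters.

A \emph{correction} is a smooth function $k$ on $[0,\infty)$ such that $k,k',k''$ decay exponentially. Put
\[
D(k)=Ek(T),\qquad \mathcal Tk(\nu)=-\int q(s)\,\nu e^{-s}\,Ek'(\nu e^{-s}+T)\,ds\quad(\nu>0).
\]

\begin{lemma}\label{Lmain}
Assume (C1) and (C2). Let $\psi\le1$ and $\beta$ be smooth, nonincreasing and bounded functions on $\mathbb R$, with positive infima and bounded first and second derivatives. If $i=2$, let both be constant. Put $g_+=\psi\beta$. Put $g_-=0$ if $i=1$, and $g_-=-J_0$ as in \eqref{J0} if $i=2$. Suppose that there is $\eta>0$ such that, for every small $\eps>0$, some correction $k$ satisfies
\begin{enumerate}
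\item[(a)] $D(k)\le\inf\beta$ and $\mathcal Tk\ge-\eps V$;
\item[(b)] $-2g_+'(\lambda)-g_+(\lambda)^2+1-\Var\big(T+\psi(\lambda)k(T)\big)\ge\eta$ for all $\lambda\ge0$.
\end{enumerate}
Then every test profile with $\bar G<c\{g_+(\lambda)-g_-(\lambda)\}$ is reached.
\end{lemma}
\noindent\textbf{Proof.} See Appendix \ref{A3}.

\begin{theorem}\label{T3}
Assume (C1) and (C2), and let $s_0=0.7968\ldots$ be the positive root of $s=1-e^{-2s}$. For either loss and $i=1,2$, every profile with $\bar G\le cB_i^{s_0}(\lambda)$ a.e.\ is attainable.
\end{theorem}
\noindent\textbf{Proof.} The function $k_*(y)=(2s_0-y)_+$ has $Ek_*(T)=s_0$ and $\Var(T+k_*(T))=1-s_0^2$. Let $k$ be a smooth nonincreasing approximation with $0\le k\le k_*$ and $\Var(T+k(T))\le1-s_0^2+\eps$. Then $D(k)\le s_0$ and $\mathcal Tk\ge0$. By convexity of the variance,
\begin{equation}\label{cvx}
1-\Var(T+\psi k(T))\ge\psi\{1-\Var(T+k(T))\}\qquad(0\le\psi\le1).
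\end{equation}
Take $\psi\equiv\kappa<1$. For $i=2$ take $\beta\equiv s_0$. For $i=1$ take $\beta(z)=B_1^{s_0}(z+\varrho)$, extended to the left of $-\varrho/2$ in the same way as $J_0$. In both cases $\beta\ge s_0$, and $-2\beta'=\beta^2-s_0^2$ on $[0,\infty)$. So (a) holds, and the left side of (b) is at least $\kappa(1-\kappa)s_0^2-\eps$. Finally, $g_+-g_-=\kappa B_i^{s_0}(\lambda+\varrho)$. Taking $\kappa$ close to $1$ and $\varrho$ small, we reach any test profile with $\bar G<cB_i^{s_0}$. \qed

\begin{remark}
We have $B_i^{s_0}\ge s_0B_i^1$, so Theorems \ref{T1}(i) and \ref{T3} always agree to within the factor $s_0$. For $i=1$ and $\sigma_2=2\sigma_1$, the three factors $2/\lambda$, $B_1^{s_0}$ and $B_1^1$ are $2.885$, $2.958$ and $3$.
\end{remark}

\section{Application}\label{s5}
In the two models below, only the last part of (C2) needs checking. Let $\Lambda(\zeta)=E\tau^{-\zeta}$. Then $E[\ell'(\xi)e^{\im\omega\xi}]$ is a nonzero multiple of
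\begin{equation}\label{mel}
\frac{\Lambda(1+\im\omega)}{\Lambda(1)}-\frac{\Lambda(-1+\im\omega)}{\Lambda(-1)}\ \ \text{(symmetric loss)},\qquad
\frac{\Lambda(1+\im\omega)}{\Lambda(1)}-\Lambda(\im\omega)\ \ \text{(Stein loss)}.
\end{equation}

\subsection{Multivariate Lomax distribution}
Let $\tau\sim Gamma(b,1)$ with $b>1$, so that $\Lambda(\zeta)=\Gamma(b-\zeta)/\Gamma(b)$. The expressions in \eqref{mel} equal
\[
\{\omega^2+\im\omega(2b-1)\}\frac{\Gamma(b-1-\im\omega)}{\Gamma(b+1)}\qquad\text{and}\qquad \im\omega\,\frac{\Gamma(b-1-\im\omega)}{\Gamma(b)} .
\]
Neither vanishes for $\omega\ne0$, so Theorems \ref{T1}--\ref{T3} apply. For symmetric loss, $c=\sqrt{b/(b-1)}\,\{1/b+1/(b-1)\}$. For Stein loss, $A=1$ and $c=1/(b-1)$. For example, take Stein loss and $b=3$. Near the ray $\sigma_2=2\sigma_1$, Corollary \ref{cor} removes the whole term $A/(2p_i)$ while $\sigma_1$ varies by a factor of $17$.

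In this model the bound of Theorem \ref{T1}(i) can itself be attained.

\begin{theorem}\label{T4}
Consider the Lomax model with $b>1$ under Stein loss.
\begin{enumerate}
\item[(i)] Let $i=1$, and let $G$ vanish outside the cone $(\sigma_2+\sigma_1)/(\sigma_2-\sigma_1)>2(b-1)$. This is no restriction if $b\le3/2$. Then $G$ is attainable if and only if
\[
\bar G\le\frac1{b-1}\cdot\frac{\sigma_2+\sigma_1}{\sigma_2-\sigma_1}\quad\text{a.e.}
\]
\item[(ii)] Let $i=2$ and $b<3/2$. Then $G$ is attainable if and only if
\[
\bar G\le\frac1{b-1}\Big(1+\frac2{\ln(\sigma_2/\sigma_1)}\Big)\quad\text{a.e.}
\]
\end{enumerate}
\end{theorem}

The proof needs a better correction than the one in Theorem \ref{T3}.

\begin{lemma}\label{LR}
In the Lomax model with $b>1$ under Stein loss, for every $\eps>0$ there is a correction $k$ with $D(k)\le2(b-1)+\eps$, $\mathcal Tk\ge-\eps V$ and $\Var(T+k(T))\le\eps$.
\end{lemma}
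\noindent\textbf{Proof.} Direct integration gives $q(s)=u^{b-1}e^{-u}/\Gamma(b)$, where $u=(b-1)e^{-s}$. Let $U\sim Gamma(b,1)$ be independent of $T$, and put $f=-k'$ and $\mathcal Rf(r)=Ef(rU+T)$. Then
\begin{equation}\label{TR}
\mathcal Tk\big((b-1)r\big)=r\,\mathcal Rf(r),\qquad D(k)=(b-1)\int_0^\infty\mathcal Rf(r)\,dr .
\end{equation}
Let $\mathcal C$ be the space of continuous functions $\phi$ on $[0,\infty)$ with $\phi=o(W)$ at infinity, normed by $\sup|\phi|/W$. Fix $\eps'>0$ and a continuous $\chi$ with $\one_{[0,2]}\le\chi\le\one_{[0,2+\eps']}$. For $t>0$ let $f_t(y)=e^{-ty}$. Then $\mathcal Rf_t(r)=(1+t)^{-1}(1+rt)^{-b}$, which lies in $\mathcal C$. We claim that $(1,\chi)$ belongs to the closed span of the pairs $(f_t,\mathcal Rf_t)$ in $L^2(e^{-y}dy)\times\mathcal C$.

A continuous functional that annihilates these pairs consists of $h\in L^2(e^{-y}dy)$ and a measure $\Pi$ with $\int W\,d|\Pi|<\infty$, such that
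\begin{equation}\label{ann}
\int(1+rt)^{-b}\,\Pi(dr)=-(1+t)\int_0^\infty h(y)e^{-(1+t)y}dy\qquad(t>0).
\end{equation}
By the Cauchy--Schwarz inequality, the right side is analytic for $\operatorname{Re}t>-1/2$. Its Taylor series at $t=1$ therefore has radius at least $3/2$. Differentiating the left side $l$ times at $t=1$, and using $b(b+1)\cdots(b+l-1)\ge l!$, we get
\[
\limsup_{l\to\infty}\Big|\int\Big(\frac r{1+r}\Big)^l(1+r)^{-b}\,\Pi(dr)\Big|^{1/l}\le\frac23 .
\]
Consider the image of the finite measure $(1+r)^{-b}\Pi(dr)$ under $r\mapsto r/(1+r)$. By the last bound, its Cauchy transform continues analytically to the exterior of the disc of radius $2/3$. By Stieltjes inversion, the image vanishes on $(2/3,1)$. Thus $\Pi$ is carried by $[0,2]$. Letting $t\downarrow0$ in \eqref{ann} shows that the functional annihilates $(1,\chi)$. The claim follows from the Hahn--Banach theorem.

So some finite combination $f$ of the $f_t$ has $E(1-f(T))^2\le\eps'$ and $|\mathcal Rf-\chi|\le\eps'W$. Put $k(y)=\int_y^\infty f$. By \eqref{TR} and \eqref{V}, $D(k)\le(b-1)(2+2\eps')$ and $\mathcal Tk\ge-C\eps'V$. The function $\phi(y)=y+k(y)-k(0)$ satisfies $E\phi(T)^2=2E[\phi(T)\phi'(T)]$. Hence $\Var(T+k(T))\le E\phi(T)^2\le4E\phi'(T)^2\le4\eps'$. Now take $\eps'$ small. \qed

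\medskip
\noindent\textbf{Proof of Theorem \ref{T4}.} Necessity is Theorem \ref{T1}(i). For sufficiency we apply Lemma \ref{Lmain} with the corrections of Lemma \ref{LR}.

\textbf{(i)} Let $G$ be a test profile supported in the cone, with $\bar G<cB_1^1$. Choose $\lambda_1<\lambda_2$ so that $G$ is supported in $\{\lambda<\lambda_1\}$ and $B_1^1(\lambda_2)>2(b-1)$. Put $\beta(z)=B_1^1(z+\varrho)$ on $[-\varrho/2,\lambda_2]$. Choose $\kappa<1$ and $\varrho>0$ so that $\beta(\lambda_2)>2(b-1)$ and $\bar G<c\kappa\beta$ on $[0,\lambda_1]$. Extend $\beta$ to a smooth nonincreasing function that is constant near $\pm\infty$ and has $\inf\beta>2(b-1)$. Then (a) holds for small $\eps$.

Let $\psi$ decrease smoothly from $\kappa$ on $(-\infty,\lambda_1]$ to a constant $\psi_\infty$ on $[\lambda_2,\infty)$, where $0<\psi_\infty<\min\{\kappa,1/(1+\beta(0)^2)\}$. For $0\le\lambda\le\lambda_2$ we have $-2g_+'\ge\psi(\beta^2-1)$. By \eqref{cvx}, the left side of (b) is then at least $\psi(1-\psi)\beta^2-\eps\ge\psi_\infty(1-\kappa)-\eps$. For $\lambda\ge\lambda_2$, the standard deviation of $T+\psi_\infty k(T)$ is at most $1-\psi_\infty+\sqrt\eps$. The left side of (b) is then at least
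\[
2\psi_\infty-\psi_\infty^2(1+\beta^2)-3\sqrt\eps\ge\psi_\infty-3\sqrt\eps .
\]
So (b) holds and $G$ is reached.

\textbf{(ii)} Take $\psi\equiv\kappa$ and $\beta\equiv1$. Since $2(b-1)<1$, (a) holds for small $\eps$. By \eqref{cvx}, the left side of (b) is at least $\kappa(1-\kappa)-\eps$. Since $g_+-g_-=\kappa B_2^1(\lambda+\varrho)$, we conclude as in Theorem \ref{T3}. \qed

\subsection{Exponential inverse Gaussian distribution}
Let $\tau$ be inverse Gaussian with mean $m_0$ and shape $tm_0$, where $m_0,t>0$. Then $\Lambda(\zeta)=m_0^{-\zeta}K_{\zeta+1/2}(t)/K_{1/2}(t)$, where $K_\zeta$ is the modified Bessel function. Fix $\omega\ne0$ and put $K=K_{1/2+\im\omega}(t)$. The symmetry and recurrence relations for $K_\zeta$ give
\[
K_{-1/2+\im\omega}(t)=\overline K,\qquad K_{3/2+\im\omega}(t)=\overline K+(1+2\im\omega)K/t,\qquad K_{3/2}(t)=(1+1/t)K_{1/2}(t).
\]
So the expressions in \eqref{mel} are nonzero multiples of $(1+2\im\omega)K-\overline K$ and $\overline K-(1-2\im\omega/t)K$. Comparing moduli, we see that they vanish only if $K=0$.

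That $K\ne0$ is a result of P\'olya \cite{Po}, and it has a short proof. The function $\phi(s)=K_\zeta(e^s)$ solves $\phi''=(e^{2s}+\zeta^2)\phi$. If $\phi(\ln t)=0$, multiplying by $\overline\phi$ and integrating over $(\ln t,\infty)$ shows that $\zeta^2$ is real. This is false for $\zeta=1/2+\im\omega$. Hence Theorems \ref{T1}--\ref{T3} apply to every E--IG model, under both losses.

\section{Concluding remarks}
In the Lomax ($b>1$) and E--IG models, the improvements of order $1/p_i$ that hold uniformly in the locations are described completely by one inequality on almost every ray. For improvements that depend on the locations, the description is complete in the cases of Theorem \ref{T4}. In the other cases we have only placed the largest total between $cB_i^{s_0}$ and $cB_i^1$.

The results are asymptotic and say nothing about null sets, such as the boundary $\sigma_1=\sigma_2$. The estimators depend on $H$ and on the chosen profile. They dominate the BAEE exactly once the sample sizes pass a threshold, which we have not quantified.

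\section{Appendix}
\subsection{Proof of Theorem \ref{T1}}\label{A1}
Let $\omega(u,\lambda)\ge0$ be smooth, with compact support in $\{\lambda>0\}$. Put $w=\omega^{10}$, $\mathcal Dw=\partial_uw-\iota\partial_\lambda w$ and $\gamma=A/(cn)$. We first bound a posterior gain.

\begin{lemma}\label{Lpost}
Assume (C1). Let $v\in[-1,1]$ be independent of $\xi$, with a law that depends on $n$, and put $t=\xi+v$. Suppose that $E|v|^r=O(n^{-r/2})$ for every $r>0$, that $nEv^2\to1$, and that $nE\ell'(t)=A\alpha+o(1)$ with $|\alpha|\le\ln^2n$. If $\omega(\gamma x,z)\ge n^{-1/4}$, then
\[
\sup_{h\in\mathbb R}E\big[w(\gamma(x-t),z+\iota v)\{\ell(t)-\ell(t+h)\}\big]\le\frac A{n^2}\Big\{\frac{(\alpha w-\mathcal Dw)^2}{2w}+o(1+\alpha^2)\Big\},
\]
where the right side is evaluated at $(\gamma x,z)$. The bound is uniform in such $(x,z)$, and over laws that satisfy the hypotheses uniformly.
\end{lemma}
\noindent\textbf{Proof.} Put $N_l=E[w(\gamma(x-t),z+\iota v)\ell^{(l)}(t)]$. Since $E[\ell'(t)|v]=Av+O(v^2)$, we have $nE[v\ell'(t)]\to A$ and $E[v^2\ell'(t)]=O(n^{-3/2})$. Also $E[t\ell'(t)]\to c$.

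The displacement $\rho=\gamma|t|+|v|$ satisfies $E[e^{|\xi|}\rho^r]=O(n^{-r/2})$ for every $r>0$. Within distance $\rho$ of $(\gamma x,z)$, the first derivatives of $w$ are at most $C(\omega+\rho)^9$, and the second and third derivatives are at most $C(\omega+\rho)^7$. Expand $w$ to second order in $N_1$ and to order zero in $N_2$. As $\omega\ge n^{-1/4}$, we get
\[
N_1=\frac An\{\alpha w-\mathcal Dw+o(\omega^7)\},\qquad N_2=Aw(1+o(1)).
\]
In particular $N_1/N_2\to0$. The function of $h$ to be maximized vanishes at $0$ and has derivative $-N_1$ there. Its second derivative is at most $-e^{-|h|}N_2$. So its supremum is at most $(1+o(1))N_1^2/(2N_2)$. The result follows because $\mathcal Dw/\sqrt w$ is bounded. \qed

\medskip
\noindent\emph{Step 1: the integrated gain.} Take any sequence of improved estimators. Fix $\mu_j$ and a Laplace density $\pi(\mu)=e^{-|\mu-\mu_0|/L}/(2L)$, and put
\[
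I_n=\iiint w(\gamma\theta,\lambda)\,\pi(\mu_i)\,\Delta\;d\theta\,d\lambda\,d\mu_i .
\]
We reveal $\sigma_j/\tau$ to the statistician. In this proof $z$ stands for $\iota\{\ln(\sigma_j/\tau)-x\}=\lambda-\iota v$. Both samples are functions of $(x,z,M_i)$ and of auxiliary variables that are independent of $(\xi,v,T)$ and have a known law. After conditioning on these variables, it suffices to bound $I_n$ for $\ln\delta=x+h(x,z,M_i)$, uniformly in the function $h$. With $t=\xi+v$, a change of variables with unit Jacobian gives
\[
I_n=\iiint E\Big[w(\gamma(x-t),z+\iota v)\,\pi(M-e^{x-v}T/p)\,\{\ell(t)-\ell(t+h(x,z,M))\}\Big]dx\,dz\,dM .
\]
The expression in braces is at most $\ell(t)$, and $w(\gamma\theta,\lambda)$ is supported on a set of area $O(n)$. So the event $|v|>1$ contributes at most $o(1/n)$. The same is true of any part of the event $y_0:=Te^{-v}>\ln^2n$. Where $\omega(\gamma x,z)<n^{-1/4}$ we have $w(\gamma\theta,\lambda)\le(n^{-1/4}+C\gamma|t|+C|v|)^{10}$, so this region contributes at most $O(n^{-3/2})$. We may therefore assume that $|v|\le1$ and $\omega(\gamma x,z)\ge n^{-1/4}$.

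\medskip
\noindent\emph{Step 2: small scales.} Let $x\le-\sqrt n$. The mean of $\pi(M-e^{x-v}T/p)$ over $T$ is $\pi(M)\{1+O(e^{-\sqrt n})\}$, uniformly. For fixed $(x,z,M)$, absorb the factor in braces into the law of $v$. By \eqref{mom}, Lemma \ref{Lpost} applies to the normalized law with $\alpha=0$. After integration over $M$, the point $(x,z)$ contributes at most
\[
An^{-2}\{(\mathcal Dw)^2/(2w)+o(1)\}.
\]

\noindent\emph{Step 3: large scales.} Let $x>-\sqrt n$, and return to the variable $\mu_i$, so that $M=\mu_i+e^xy_0/p$. For fixed $(x,z,\mu_i)$, $h$ is a function of $y_0$. Given $y_0$, the density of $v$ is proportional to $\exp\{(n+1)v-(d_n+y_0)e^v\}$. Thus $v$ is distributed as $v_{n+1}+\ln\{d_{n+1}/(d_n+y_0)\}$. For $y_0\le\ln^2n$ the shift equals $(1-y_0+o(1))/n$, uniformly. By \eqref{mom} for $v_{n+1}$, Lemma \ref{Lpost} applies with $\alpha=1-y_0$ to this law restricted to $[-1,1]$. Since $E\alpha\to0$ and $E\alpha^2\to1$, the point $(x,z)$ contributes at most
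\[
An^{-2}\{(\mathcal Dw)^2/(2w)+w/2+o(1)\}.
\]
Substituting $u=\gamma x$ in the two bounds, we obtain
\begin{equation}\label{bay}
\limsup nI_n\le c\iint\Big\{\frac{(\mathcal Dw)^2}{2w}+\frac w2\one\{u>0\}\Big\}du\,d\lambda .
\end{equation}
For part (ii) we take $L=e^{n^2}$ instead. Since $x=O(n)$ on the region that remains after Step 1, Step 2 then applies to every $x$. So \eqref{bay} holds without its second term.

\medskip
\noindent\emph{Step 4: choice of the prior.} Fix $\lambda_0>0$ and take $\omega(u,\lambda)=f(u)\phi(\lambda+\iota u)$. Here $f,\phi\ge0$ are smooth with compact support, $f(0)=1$, $f$ is supported in $\{\iota u<\lambda_0\}$, and $\phi$ is supported in $[\lambda_0,\infty)$. Put $\Phi=f^5$. Since $\Delta\ge0$, Fatou's lemma and \eqref{bay} show that every profile $G\le\liminf p\Delta$ satisfies
\[
\iint\bar G\,\phi(\lambda)^{10}\pi(\mu_i)\,d\lambda\,d\mu_i\le c\int\phi^{10}\cdot\int\Big\{2\Phi'^2+\frac12\Phi^2\one\{u>0\}\Big\}du .
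\]
The functions $f^5$ approximate in $H^1(\mathbb R)$ every nonnegative $\Phi\in H^1(\mathbb R)$ with $\Phi(0)=1$ that vanishes on $\{\iota u\ge\lambda_0\}$. For $i=1$, take $\Phi=\sinh((\lambda_0-u)/2)/\sinh(\lambda_0/2)$ on $[0,\lambda_0]$ and $\Phi=(1-|u|/N)_+$ for $u<0$. As $N\to\infty$, the last integral tends to $\coth(\lambda_0/2)$. For $i=2$, take $\Phi=(1+u/\lambda_0)_+$ for $u\le0$ and $\Phi=e^{-u/2}$ for $u>0$. The integral is then $1+2/\lambda_0$.

Now let $\pi$ and $\phi^{10}/\int\phi^{10}$ run through translates of approximate identities. Since $B_i^1$ is continuous and $\mu_j$ was arbitrary, part (i) follows.

For part (ii), use $\int\pi\Delta\,d\mu_i\ge\inf_{\mu_1,\mu_2}\Delta$ in Fatou's lemma. Take $\Phi=(1-\iota u/\lambda_0)_+$ for $\iota u\ge0$ and $\Phi=(1-|u|/N)_+$ otherwise. Then $\int2\Phi'^2\to2/\lambda_0$, and we conclude in the same way. \qed

\subsection{Proof of Lemma \ref{Lshape}}\label{A2}
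We first show that for each $\eps>0$ there is $\phi\in C_c^\infty(\mathbb R)$ with
\begin{equation}\label{ker}
\int\phi=1,\qquad Q\phi\ge-\eps V_1,\qquad\int_{|\theta|>\eps}|Q\phi|\le\eps .
\end{equation}
Take a Schwartz probability density $\chi$ whose Fourier transform has compact support, with $c\int_{|\theta|>\eps}\chi<\eps/2$. The Fourier transform of $q$ is smooth and has no zero. So there is a Schwartz function $\phi_0$ with $Q\phi_0=c\chi$, and then $\int\phi_0=1$.

For $\eta>0$, choose $\phi_1\in C_c^\infty$ with $\int\phi_1=1$ and $|\phi_1-\phi_0|\le\eta/(1+\theta^2)$. Then $|Q\phi_1-c\chi|\le C_1\eta/(1+\theta^2)$, where $C_1$ depends only on $q$. The tail bounds for $q$ give $Q\phi_1=o(V_1)$ as $|\theta|\to\infty$. Hence $|Q\phi_1|\le\eps V_1$ outside some interval $[-N,N]$.

Take $\phi_2\in C_c^\infty$ with $0\le\phi_2\le1/(1+\theta^2)$, where the second inequality is an equality on $[-N-1,N+1]$. On $[-N,N]$ we have $Q\phi_2\ge1/\{C_2(1+\theta^2)\}$, where $C_2$ depends only on $q$. So $Q(\phi_1+C_1C_2\eta\phi_2)$ is nonnegative on $[-N,N]$ and at least $-\eps V_1$ elsewhere. Divide $\phi_1+C_1C_2\eta\phi_2$ by its integral, which is at least $1$. For small $\eta$ the result satisfies \eqref{ker}.

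Next, choose $\eta_1>0$ with $\bar G\le(1-2\eta_1)cJ$. Choose a smooth $V^0$ with compact support in $(-\infty,0)$ such that $0\le V^0\le(1+\eta_1)V$ and $\int V^0(r)\,dr/|r|=1$. With convolution in $\theta$, set
\[
\partial_1P=c^{-1}\{G*\phi-\bar G\,V^0(\mu_ie^{-\theta})\}.
\]
The right side has integral zero in $\theta$, so it has a primitive $P$ of the required kind. Moreover
\[
\tilde G\ge\eta_1J\,QV_{\mu_i}+c^{-1}G*Q\phi .
\]
By \eqref{ker}, $c^{-1}G*Q\phi\to G$ uniformly as $\eps\to0$. By \eqref{ker}, \eqref{V} and the compact support of $G$, we also have $G*Q\phi\ge-C\eps JV_{\mu_i}$, with $C$ independent of $\eps$. Take $\eps$ small and use \eqref{QV}. For functions of $(\theta,\lambda)$, set $\mu_i=-1$ throughout. \qed

\subsection{Proof of Lemma \ref{Lmain}}\label{A3}
After translating sample $i$, we may assume that $G$ is supported in $\{\mu_i<0\}$. The function $J=g_+-g_-$ is bounded and has a positive infimum. Take $P$ and $\tilde G$ from Lemma \ref{Lshape}. Let $k$ satisfy (a) and (b) for a small fixed $\eps$, and write $D=D(k)$. Put $k_0=F-F'$, so that $Ek_0(\nu+T)=F(\nu)$ for all real $\nu$. Define
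\[
\nu=p\mu_ie^{-a},\qquad y=pM_i/\delta_0=(\nu+T)e^{-v},\qquad F_p=F(y/p),
\]
and use the estimator $\delta_0e^{-g/n}$ with
\begin{equation}\label{g}
g=g_-(z)+J(z)F_p+\psi(z)\{k(y)-DF_p\}\one\{y>0\}+\sqrt\eps\,k_0(y)+P(x,z,M_1,M_2).
\end{equation}
The sign of $y$ does not depend on $v$, so $g$ is smooth in $v$. Both $g$ and $\partial_vg$ are uniformly bounded. The formulas in Step 1 show that $m$ is Lipschitz, so Lemma \ref{Lid} applies. Put
\[
\nu_\theta=p\mu_ie^{-\theta},\qquad\Sigma(\nu)=V(\nu)+n^{-1}\one\{|\nu|\le1\}.
\]
All error terms below are uniform in $a$ and in the parameter.

\medskip
\noindent\emph{Step 1: the first term of \eqref{id}.} On functions of $\nu$ we have $d/da=-\nu\,d/d\nu$. For bounded $f$ that is continuous at $\nu$,
\[
\frac d{d\nu}Ef(\nu+T)=Ef(\nu+T)-f(\nu).
\]
We find the contributions to $m'(a)$ in turn.

Let $f=k_0$ or $f=k\one_{(0,\infty)}$. The function $f(ye^{-v})-f(y)$ of $y$ has no jump at $0$, and its derivative is at most $C|v|e^{C|v|}W(y)$ in absolute value. Also $W(\nu+t)\le C(1+t)^3W(\nu)$ for $t\ge0$. So we may drop the factor $e^{-v}$, and then replace $\psi(z)$ by $\psi(\lambda)$, with an error $o(V(\nu))$. Up to this error, the term $\sqrt\eps\,k_0$ contributes $\sqrt\eps\,V(\nu)$. For $\nu\ge0$ the term $\psi k$ contributes $-\psi(\lambda)\nu Ek'(\nu+T)$.

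For $\nu\ge0$, the terms with $F_p$ add up to $(J-\psi D)(z)F_p$. Their contribution is nonnegative, because $J-\psi D\ge0$ by (a) and $F_p$ is nondecreasing in $a$.

For $\nu<0$, the lack of memory of $T$ shows that the third term of \eqref{g} has mean
\[
e^{\nu}E\big[\psi(z)\{k(Te^{-v})-DF(Te^{-v}/p)\}\big].
\]
The expectation does not depend on $a$ and tends to zero. So this term contributes $o(V(\nu))$. The second term of \eqref{g} contributes $|\nu/p|\,E[J(z)e^{-v}F'(y/p)]$. Here $F'(y/p)=W(y/p)$ outside an event of probability $e^{\nu}$. So this contribution is $\{J(\lambda)+o(1)\}V_{\mu_i}(a)+o(V(\nu))$.

Finally, $P$ contributes $E[\partial_1P+\sum_l(M_l-\mu_l)\partial P/\partial M_l]$. This is zero for $\mu_i\ge0$. When $(x,z,M_1,M_2)$ lies in the support of $P$, \eqref{rep} gives
\[
|a|\le C+|v|,\qquad M_i-\mu_i\le Ce^{|v|}T/p,\qquad M_j-\mu_j\le Ce^{|v'|}T'/p_j .
\]
Let $\mathcal K\subset(-\infty,0)$ be a compact interval whose interior contains all values of $M_i$ on this support. If $\mu_i\in\mathcal K$, then by \eqref{mom} and uniform continuity the contribution is $\partial_1P(a,\lambda,\mu_1,\mu_2)+o(e^{-|a|})$, and $e^{-|a|}\le CV_{\mu_i}(a)$. If $\mu_i\notin\mathcal K$, then $\partial_1P(a,\lambda,\mu_1,\mu_2)=0$. In this case the support is hit only if $M_i-\mu_i\ge(1+|\mu_i|)/C$, which forces $Te^{2|v|}\ge(p+|\nu|)/C$. By Markov's inequality the contribution is $O((p+|\nu|)^{-2})=o(\Sigma(\nu))$.

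We now apply $Q$. By \eqref{QV} and the exponential decay of $q$, $Q$ maps $a\mapsto\Sigma(\nu)$ to a function bounded by $C\Sigma(\nu_\theta)$. For $\mu_i>0$, it maps the contribution of $\psi k$ to $\psi(\lambda)\mathcal Tk(\nu_\theta)\ge-\eps V(\nu_\theta)$. It maps $\sqrt\eps\,V(\nu)$ to at least $\sqrt\eps\,V(\nu_\theta)/C$, with the constant of \eqref{QV}. If $\eps$ is small enough, we therefore have, for some $\eta_1>0$,
\begin{equation}\label{st1}
Qm'(\theta)\ge(1-o(1))\,\tilde G\,\one\{\mu_i<0\}+\eta_1V(\nu_\theta)-o(\Sigma(\nu_\theta)).
\end{equation}
Here the errors $o(V_{\mu_i})$ have been absorbed by $\tilde G\ge\eta_0JV_{\mu_i}$.

\medskip
\noindent\emph{Step 2: the second term for small $\nu$.} Let the sample sizes tend to infinity and let $\nu\to0$. Then $y\to T$ and $F_p\to1$ in probability, and $P$ vanishes when $y>0$. Uniformly in $\lambda\ge0$, the bounded variables $g$ and $\partial_vg$ are approximated in probability by
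\[
g_++\psi\{k(T)-D\}+\sqrt\eps\,k_0(T)\quad\text{and}\quad-g_+'-\psi'\{k(T)-D\}-\psi Tk'(T)-\sqrt\eps\,Tk_0'(T),
\]
where $g_+$ and $\psi$ are evaluated at $\lambda$. We have used that $g_+'=\psi'=0$ when $i=2$. Integration by parts gives $E[Tk'(T)]=\operatorname{Cov}(T,k(T))$. So $E[Y|\xi]$ equals one half of the left side of (b), plus $O(\sqrt\eps)+o(1)$. The constant in $O(\sqrt\eps)$ does not depend on $k$, because (b) bounds $\Var k(T)$. Hence, if $\eps$ is small enough, there is $\nu_*>0$ such that for all large sample sizes
\begin{equation}\label{st2}
E[Y|\xi]\ge\eta/4\qquad\text{when }|\nu|\le\nu_* .
\end{equation}

\noindent\emph{Step 3: the second term for other $\nu$.} Write the first three terms of \eqref{g} as
\[
g_-(z)(1-F_p)+\psi(z)\{\beta(z)-D\one\{y>0\}\}F_p+\psi(z)k(y)\one\{y>0\}.
\]
The coefficient of $F_p$ in the middle term is nonincreasing in $z$, and it is constant if $i=2$. We have $|k_0(y)|\le CF(y)\le CF_p$. The quantities $V(y/p)$, $k(y)$, $yk'(y)$ and $yk_0'(y)$ are $O(F_p^2)$. So are $P$ and $\partial_vP$, because $y/p$ is bounded on the support of $P$. Since $\partial_vz=-\iota$ and $\partial_vy=-y$, it follows that
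\[
|g|\le|g_-(z)|+CF_p,\qquad\partial_vg\ge|g_-'(z)|(1-F_p)-CF_p^2 .
\]
For any fixed $\eps_1>0$ this gives
\[
Y\ge\alpha_1(1-\eps_1)|g_-'(z)|-\tfrac12\alpha_2(1+\eps_1)g_-(z)^2-C(\alpha_1+\alpha_2)F_p^2 .
\]
The first two terms vanish if $i=1$. If $i=2$ and $\eps_1$ is small, their conditional mean is nonnegative for large sample sizes, as in the proof of Theorem \ref{T2}. Moreover
\[
F_p\le(1+\ln p)F(y)\le(1+\ln p)(1+|v|+T)F(\nu),
\]
and $F(\nu)^2\le CV(\nu)$ for $|\nu|>\nu_*$. Therefore
\begin{equation}\label{st3}
E[Y|\xi]\ge-C(\ln p)^2V(\nu)\qquad\text{when }|\nu|>\nu_* .
\end{equation}

\noindent\emph{Step 4: conclusion.} We have $\nu=\nu_\theta e^{-\xi}$, and $e^{-\xi}\le\nu_*$ has positive probability by (C2). So \eqref{st2}, \eqref{st3} and \eqref{QV} give, for some $\eta_2>0$,
\[
n^{-1}E[\ell''(\xi)Y]\ge\eta_2n^{-1}\one\{|\nu_\theta|\le1\}-o(V(\nu_\theta)).
\]
Combining this with \eqref{id} and \eqref{st1}, we obtain
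\[
n\Delta\ge(1-o(1))\,\tilde G\,\one\{\mu_i<0\}+\{\min(\eta_1,\eta_2)-o(1)\}\,\Sigma(\nu_\theta)
\]
uniformly on the parameter space. For large sample sizes the right side is positive and at least $G-2\eps_0$. Since $\eps_0$ is arbitrary, $G$ is reached. \qed

\end{document}
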